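# Status Updating via Integrated Sensing and Communication: A Product Law for the Price of Missing Acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station with integrated sensing and communication (ISAC) sees whether its sensing succeeded, but it learns the fate of a transmission only through an acknowledgement. The optimal sense-or-communicate policy of Soleymani, Assaad, and Baras uses both observations. We determine how much is lost without acknowledgements in their model, for long-run average age penalties and zero action costs. For every exponential penalty that admits a finite cost, the best acknowledgement-free cost is an explicit infinite product, up to a factor depending only on the penalty's growth per slot. The lower bound covers all adaptive randomised policies, and a straight switching line attains the upper bound. The worst loss over all nondecreasing penalties is finite exactly when communication is strictly more reliable than sensing. For fixed sensing reliability, this loss grows exponentially in the reciprocal of the reliability gap. We identify the exponent's constant, which tends to $\pi^2/6$ for weak links.

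**Index Terms**—Acknowledgements, age of information, lower bounds, partially observed Markov decision processes.

## I. Introduction

ISAC allows one base station to measure the state of a remote vehicle and to report that measurement to the vehicle. When the two operations share time slots, the freshness of the report depends on how they are scheduled. Soleymani, Assaad, and Baras [1] measure freshness by the age of information (AoI) [2]. They show that a discounted linear AoI cost is minimised by a monotone switching curve, provided that communication is at least as reliable and as costly as sensing.

Their policy observes one success indicator after either action. Physically, the two observations differ. A radar echo arrives at the base station, whereas confirming a delivery requires a return link. We ask how much of the performance of their system can be retained without that link.

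For the mean age, the loss is at most a factor of two. For the probability of missing a long deadline, or the error in tracking an unstable source, it can be exponentially large. The intuition is as follows. A long run of sensing failures calls for a long burst of blind retransmissions. The stored measurement ages during the burst, so the next measurement needs a burst that is almost as long. Each bad run thus affects many later cycles. We prove that no policy escapes this effect.

### A. Related Work

*1) Timely Sensing and Communication:* The closest work is [1]. Zanni *et al.* [3] add a joint mode and multiple sources, and [4] treats a control cost. Gu *et al.* [5] obtain threshold policies for a two-hop relay. Huang *et al.* [6] give a stabilisability condition for a half-duplex controller. Our comparison policy, which persists with each link until it succeeds, follows their persistent policy. The age-based policies in these works use the outcomes of both links.

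*2) Value of Feedback:* Operation with and without acknowledgements is compared for linear-quadratic control in [7] and for single-link mean age in [8]. Delayed feedback is studied in [9]. We know of no earlier published matching bounds for a scheduler that observes its sensing outcomes but not its deliveries.

*3) Infinite Products:* Our proofs compare the system with a process that increases additively and decreases multiplicatively. Such processes, and the infinite products describing them, are familiar from congestion control [10]. The constant $\pi^2/6$ arises as in the classical asymptotics of the partition generating function [11]. The new step is to show that such a process constrains every acknowledgement-free policy.

### B. Contributions and Outline

Section II formulates the problem, with long-run average costs and no action costs. Section III proves the following.

- Theorem 1 gives the product law for exponential penalties, for either order of the link reliabilities.
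- Theorem 2 shows that a switching line is asymptotically optimal as the penalty's growth rate approaches the limit set by the communication link.
- Theorem 3 treats all nondecreasing penalties, and bounds deadline violations from below, when communication is the more reliable operation.
- Corollary 1 gives the resulting price of missing acknowledgements.

Section IV evaluates the bounds at the reliabilities used in [1], and Section V concludes.

## II. Problem Statement

### A. System Model

In slot $k\ge0$, the base station either senses or communicates its latest measurement. Attempts succeed independently, with probabilities $\lambda_s,\lambda_c\in(0,1)$, respectively. Write
$$q_s=1-\lambda_s=e^{-\mu_s},\qquad q_c=1-\lambda_c=e^{-\mu_c}.$$
Let $X_s,X_c$ be geometric variables on $\{1,2,\dots\}$ with these success probabilities, independent of each other and of the system. Their moment generating functions are
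$$M_s(\theta)=\frac{\lambda_se^\theta}{1-q_se^\theta},\qquad M_c(\theta)=\frac{\lambda_ce^\theta}{1-q_ce^\theta},$$
for $\theta<\mu_s$ and $\theta<\mu_c$, respectively.

### B. Freshness Metric

Let $i_k$ and $j_k$ be the ages at the source and at the base station, with $i_0=j_0=1$. As in [1], the state $(i,j)$ moves to
$$
\begin{cases}
(i+1,\,1)&\text{after successful sensing},\\
(j+1,\,j+1)&\text{after successful communication},\\
(i+1,\,j+1)&\text{after a failure}.
\end{cases}
$$
A *penalty* is a nonnegative nondecreasing function $f$ of the source age. Two families are of particular interest. The deadline penalty is $\mathbf 1\{i>n\}$. The exponential penalty $e^{\theta i}$ determines the error variance $(a^{2i}-1)/(a^2-1)$ of a scalar linear source with unit noise variance and pole $a$, where $a^2=e^\theta$.

### C. Decision-Making Problem

A policy chooses actions using the past and an independent random seed. It is *blind* if it does not use communication outcomes. A blind policy may use the time and all past sensing outcomes. For a nonnegative process $W$, put
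$$\langle W\rangle=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathsf E W_k,\qquad J_f(\pi)=\langle f(i)\rangle .$$
This criterion replaces the discounted one of [1]. The action costs of [1] would add at most the larger of the two costs to $J_f$, and we omit them.

Let $J_f^{\rm ack}$ and $J_f^{\rm bl}$ be the infima over all policies and over blind policies. We write $J_\theta$ for exponential penalties and $P_n$ for deadline penalties. The *price of missing acknowledgements* is
$$\Gamma=\sup\{J_f^{\rm bl}/J_f^{\rm ack}:\ 0<J_f^{\rm ack}<\infty\}.$$

For $k\ge n$, the event $i_k\le n$ requires a sensing success followed by a communication success within the preceding $n$ slots. Its probability is at most $\Pr(X_s+X_c\le n)$. Hence
$$J_f^{\rm bl}\ge J_f^{\rm ack}\ge J_f^\circ:=\mathsf E f(X_s+X_c).\tag{1}$$
In particular, a finite exponential cost requires $\theta<\min\{\mu_s,\mu_c\}$, and then $J^\circ_\theta=M_s(\theta)M_c(\theta)$.

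For $f(i)=i$, choosing actions by a fair coin gives mean age $2/\lambda_s+2/\lambda_c=2J_f^\circ$. Acknowledgements therefore improve the mean age by at most a factor of two.

## III. Main Results

Throughout, $0<\theta\le\mu_s$ and $\theta<\mu_c$. Define
$$r=\frac{\theta}{\mu_c},\qquad M=M_c(\theta),\qquad t_0=\frac1{\lambda_s(1-r)},$$
and
$$\Pi=\Pi(\theta)=\prod_{p\ge1}M_s(\theta r^p).$$
Since $X_c$ is distributed as the ceiling of an exponential variable of rate $\mu_c$,
$$1\le(1-r)M\le e^\theta.\tag{2}$$

Draw the outcomes of successive sensing attempts in advance. Let $G_1,G_2,\dots$ be the numbers of attempts needed for successive successes. These are independent copies of $X_s$.

*Cycle* $m$ ends with the $m$th sensing success. If completed, it has $G_m$ sensing slots and some number $L_m$ of communication slots, which may be interleaved. In its $j$th slot the base-station age is $j$.

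Let $N_T$ count the sensing slots before time $T$, and let $C_T$ count the cycles begun before $T$. Then $|\mathsf EC_T-\lambda_s\mathsf EN_T|\le1$. Write $\phi=\limsup_T\mathsf EN_T/T$. Each cycle has at most $t$ slots with $j\le t$, so
$$\langle\mathbf 1\{j\le t\}\rangle\le\lambda_s\phi t.\tag{3}$$

For a blind policy, let $\hat{\mathsf E}$ average over the communication outcomes only. Let $D_m$ be the gap $i-j$ at the start of cycle $m$, and put $Y_m=\hat{\mathsf E}e^{\theta D_m}$, so that $Y_1=1$. The gap survives $l$ transmissions with probability $q_c^l$ and otherwise becomes zero. After $l$ transmissions in cycle $m$, therefore,
$$\hat{\mathsf E}e^{\theta i}=e^{\theta j}\big(1+q_c^l(Y_m-1)\big).\tag{4}$$
As $D_{m+1}$ is the source age in the last slot of cycle $m$,
$$Y_{m+1}=e^{\theta(L_m+G_m)}\big(1+q_c^{L_m}(Y_m-1)\big)\ge e^{\theta G_m}h(Y_m),\tag{5}$$
where
$$h(Y)=\min_{l\in\{0,1,\dots\}}e^{\theta l}\big(1+q_c^l(Y-1)\big),\qquad Y\ge1 .$$
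The function $h$ is nondecreasing and at least one.

By (4) and (5), the base station can compute $\hat\imath=\theta^{-1}\ln\hat{\mathsf E}e^{\theta i}$. Our candidate is the blind threshold policy
$$
\pi_\theta=\begin{cases}\text{sense},&\hat\imath\le j+\theta^{-1}\ln M,\\ \text{comm},&\text{otherwise}.\end{cases}
$$

We begin with two balance relations. Put $(v_k,b_k)=(i_k,0)$ in sensing slots and $(v_k,b_k)=(j_k,j_k)$ in communication slots.

**Lemma 1.** *For every policy and every penalty $F$,*
$$\langle F(i)\rangle\le\langle F(v+X_c)\rangle,\qquad \langle F(j)\rangle\le\langle F(b+X_s)\rangle .$$
*Both are equalities if $F$ is bounded or exponential.*

*Proof:* Checking the two actions gives
$$\mathsf EF(i_{k+1})=q_c\mathsf EF(i_k+1)+\lambda_c\mathsf EF(v_k+1).$$
By iteration,
$$\mathsf EF(i_k)=q_c^kF(k+1)+\sum_{g=1}^k\lambda_cq_c^{g-1}\mathsf EF(v_{k-g}+g).$$
The first terms sum over $k$ to $\mathsf EF(X_c)/\lambda_c$. If this is finite, averaging gives the inequality. Otherwise the claimed upper bound is infinite.

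Keeping only the terms with $g\le K$ gives
$$\langle F(i)\rangle\ge\langle F(v+X_c)\mathbf 1\{X_c\le K\}\rangle.$$
Let $K\to\infty$. For bounded $F$ the error vanishes uniformly, and for exponential $F$ the expectation factorises. The argument for $j$ is the same, starting from
$$\mathsf EF(j_{k+1})=q_s\mathsf EF(j_k+1)+\lambda_s\mathsf EF(b_k+1).\qquad\blacksquare$$

The next lemma shows that a burst can reduce $Y$ only to about its $r$th power.

**Lemma 2.** *Put $y_l=1+q_c^l(Y-1)$ and $L=\min\{l:y_l\le M\}$. Then:*

1. *$h(Y)=e^{\theta L}y_L$. In particular, $h(Y)=Y$ for $Y\le M$.*
2. *If $(1-r)Y\ge1$, then $(1-r)h(Y)\ge((1-r)Y)^r$.*
3. *$h(Y)\le M\big(\max\{Y/M,1\}/r\big)^r$. If $L\ge1$, then $h(Y)\ge Me^{\theta(L-1)}$.*
4. *$\sum_{j=1}^L(e^{\theta j}-e^\theta)\le(Y-h(Y))/\lambda_c$.*

*Proof:* *Step 1: The minimiser.* Since $y_{l+1}=\lambda_c+q_cy_l$,
$$e^{\theta l}y_l-e^{\theta(l+1)}y_{l+1}=\lambda_ce^{\theta(l+1)}(y_l/M-1).\tag{6}$$
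The sequence $y_l$ is nonincreasing, which proves part 1.

*Step 2: Lower bound.* The weighted arithmetic–geometric mean inequality gives
$$y_l\ge(1-r)^{r-1}\big(q_c^l(Y-1)/r\big)^r .$$
Multiply by $e^{\theta l}$. The dependence on $l$ cancels because $e^\theta q_c^r=1$. The hypothesis gives $Y-1\ge rY$, and part 2 follows.

*Step 3: Upper bound.* The case $Y\le M$ is immediate. A given $L\ge1$ corresponds to the interval
$$(M-1)q_c^{1-L}<Y-1\le(M-1)q_c^{-L}.$$
There $h$ is affine, with endpoint values $Me^{\theta(L-1)}$ and $Me^{\theta L}$. The concave function $M((Y-1)/(M-1))^r$ has the same endpoint values, so it dominates $h$. Part 3 follows because $M-1\ge rM$ by (2).

*Step 4: Cost of a burst.* For $l<L$, the inequality $y_{L-1}>M$ and convexity of the exponential give
$$y_l-M\ge(M-1)\big(e^{\mu_c(L-1-l)}-1\big)\ge M\big(e^{\theta(L-1-l)}-1\big).$$
Insert this in (6), use $e^{\theta(l+1)}\ge e^\theta$, and sum over $l<L$. ∎

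By (4), in each cycle $\pi_\theta$ sends the minimising burst and then senses until it succeeds. It therefore attains equality in (5).

Define $H_K=H_K(G_1,\dots,G_K)$ by
$$H_0=1,\qquad H_K=h(e^{\theta G_K}H_{K-1}).$$
Under $\pi_\theta$ we have $h(Y_m)=H_{m-1}$. Under every blind policy, (5) gives
$$h(Y_m)\ge H_K(G_{m-K},\dots,G_{m-1}),\qquad m>K.\tag{7}$$
Applied to $\pi_\theta$, this shows that $\mathsf EH_K$ is nondecreasing. Put
$$R=(1-r)\lim_{K\to\infty}\mathsf EH_K.$$

**Lemma 3.** *We have*
$$r\theta t_0\le\ln\Pi\le\frac{\pi^2}6r\theta t_0,\qquad \Pi\le R\le e^{1+\theta}\Pi .\tag{8}$$
*Moreover, under $\pi_\theta$,*
$$\limsup_{T\to\infty}\frac1T\,\mathsf E\sum_{m\le C_T}h(Y_m)\le\lambda_sR.\tag{9}$$

*Proof:* *Step 1: Size of the product.* Let $\psi=\ln M_s$. Jensen's inequality gives $\psi(x)\ge x/\lambda_s$, and hence the lower bound on $\ln\Pi$. For $0\le x<\mu_s$, concavity of $1-e^{-y}$ gives
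$$\psi'(x)=\frac1{1-e^{-(\mu_s-x)}}\le\frac{\mu_s}{\lambda_s(\mu_s-x)} .$$
Integrating and using $\theta\le\mu_s$, we obtain
$$\psi(\theta r^p)\le\frac\theta{\lambda_s}\sum_{n\ge1}\frac{r^{pn}}n.$$
Now sum over $p$, using $r^n/(1-r^n)\le r/(n(1-r))$.

*Step 2: Lower bound on $R$.* Part 1 of Lemma 2 gives $H_K\ge\min\{M,e^{\theta K}\}$. Thus $(1-r)H_K\ge1$ from some deterministic index $K_0$ onwards. For $K>K_0$, part 2 gives
$$(1-r)H_K\ge\big(e^{\theta G_K}(1-r)H_{K-1}\big)^r.\tag{10}$$
By iteration and independence,
$$(1-r)\mathsf EH_K\ge\prod_{p=1}^{K-K_0}M_s(\theta r^p).$$
Hence $R\ge\Pi$.

*Step 3: Upper bound on $R$.* By part 3, the variable $B_K=\max\{H_K/M,1\}$ satisfies $B_K\le(e^{\theta G_K}B_{K-1}/r)^r$. Since $B_0=1$ and $r^{-r/(1-r)}\le e$,
$$H_K\le eM\exp\Big(\theta\sum_{p=1}^Kr^pG_{K+1-p}\Big).\tag{11}$$
With (2), this gives $R\le e^{1+\theta}\Pi$. It also shows that all the $H_K$ are stochastically dominated by one integrable variable, so they are uniformly integrable.

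*Step 4: Number of cycles.* Let $T_m$ be the starting time of cycle $m$ under $\pi_\theta$. From (5), $Y_{m+1}\ge e^{\theta(L_m+G_m)}q_c^{L_m}Y_m$. Therefore
$$(1-r)T_m\ge\sum_{p<m}G_p-\mu_c^{-1}\ln Y_m .$$
Almost surely $\max_{p\le m}G_p=o(m)$, so (11) gives $\ln Y_m=o(m)$. Hence $\limsup_T C_T/T\le\lambda_s(1-r)$ almost surely.

Fix $c>\lambda_s(1-r)$. The event $C_T\le cT$ contributes at most $cTR/(1-r)$ to the expectation in (9). Its complement contributes $o(T)$, by uniform integrability and $C_T\le T$. Let $c\downarrow\lambda_s(1-r)$. ∎

We also need an averaging fact. Suppose that $W_n\ge0$ and that $N^{-1}\sum_{n\le N}W_n$ tends almost surely to a finite constant $w$. Then, for any random integers $0\le\nu_T\le T$,
$$\mathsf E\sum_{n\le\nu_T}W_n\ge w\,\mathsf E\nu_T-o(T).\tag{12}$$
Indeed, $T^{-1}(w\nu_T-\sum_{n\le\nu_T}W_n)_+$ is at most $w$ and tends to zero almost surely.

**Theorem 1 (Product law).** *For all $\lambda_s,\lambda_c\in(0,1)$ and $0<\theta<\min\{\mu_s,\mu_c\}$,*
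$$\tfrac13\,\Pi\,J_\theta^\circ\;\le\;J_\theta^{\rm bl}\;\le\;J_\theta(\pi_\theta)\;\le\;7e^\theta\,\Pi\,J_\theta^\circ .$$

*Proof:* Write $M_s=M_s(\theta)$. Since $v\ge j$, Lemma 1 gives, for every policy,
$$J_\theta(\pi)=M\langle e^{\theta v}\rangle\ge J_\theta^\circ\langle e^{\theta b}\rangle.\tag{13}$$

*Step 1: Policies that sense often.* Fix a blind policy and an integer $K$. By (4) and (7), at the $g$th sensing attempt of cycle $m>K$,
$$\hat{\mathsf E}e^{\theta i}\ge e^{\theta g}h(Y_m)\ge e^{\theta g}H_K(G_{m-K},\dots,G_{m-1}).\tag{14}$$
The last expression does not depend on the policy. Its totals over cycles form a stationary $K$-dependent sequence with mean $M_s\mathsf EH_K/\lambda_s$. Its average over sensing attempts therefore tends almost surely to $M_s\mathsf EH_K$.

Apply (12) with $\nu_T=N_T$, let $K\to\infty$, and use (13). This yields
$$J_\theta(\pi)\ge\frac{\phi}{1-r}\,R\,J_\theta^\circ.\tag{15}$$
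Since $R\ge\Pi$, the lower bound follows when $\phi\ge(1-r)/3$.

*Step 2: Policies that sense rarely.* Suppose that $\phi<(1-r)/3$, and put $t=\theta^{-1}\ln\Pi$. By (3) and (8),
$$\langle\mathbf 1\{b>t\}\rangle\ge1-\phi-\lambda_s\phi t\ge1-\frac13\Big(1-r+\frac{\pi^2r}6\Big)>\frac13.\tag{16}$$
Thus $\langle e^{\theta b}\rangle\ge\Pi/3$, and (13) completes the lower bound.

*Step 3: The threshold policy.* Under $\pi_\theta$, both $Y_m$ and the event $m\le C_T$ are determined by $G_1,\dots,G_{m-1}$. Given these variables, the sensing slots of cycle $m$ contribute $M_sh(Y_m)/\lambda_s$ in expectation to $\sum_k e^{\theta v_k}$.

By part 4 of Lemma 2 and $Y_1=1$, the communication slots before $T$ contribute at most
$$e^\theta T+\frac1{\lambda_c}\sum_{m\le C_T}\big(Y_m-h(Y_m)\big)\le e^\theta T+\frac1{\lambda_c}\sum_{m\le C_T}\big(Y_{m+1}-h(Y_m)\big).$$
The last summand has conditional mean $(M_s-1)h(Y_m)$. Since $\theta<\mu_c$,
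$$\frac{M_s-1}{\lambda_c}=\frac{M_s}{\lambda_s}\cdot\frac{1-e^{-\theta}}{\lambda_c}\le\frac{M_s}{\lambda_s}.$$
Hence (8) and (9) give
$$\langle e^{\theta v}\rangle\le e^\theta+2M_sR\le7e^\theta M_s\Pi.$$
Now apply (13). ∎

Removing acknowledgements thus leaves unchanged the range of exponents $\theta$ with finite cost. The loss lies in $\Pi$. We next show that the switching line becomes exactly optimal to leading order as $r\to1$.

**Theorem 2.** *Fix $\lambda_s$ and $\theta_0>0$. Let $\lambda_c$ and $\theta$ vary so that $\theta_0\le\theta<\min\{\mu_s,\mu_c\}$ and $r\to1$. Then $J_\theta(\pi_\theta)/J_\theta^{\rm bl}\to1$.*

*Proof:* *Step 1: A sharper upper bound.* By (2) and part 3 of Lemma 2, a burst of $\pi_\theta$ satisfies
$$\sum_{j=1}^Le^{\theta j}\le\frac{e^\theta(1-r)}{1-e^{-\theta}}\,h(Y).$$
The coefficient of $h(Y)$ tends to zero. Using this in Step 3 above gives $J_\theta(\pi_\theta)\le(1+o(1))RJ_\theta^\circ$.

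Fix $\varepsilon\in(0,1)$. By (15), blind policies with $\phi>(1-r)/(1+3\varepsilon)$ cost at least $RJ_\theta^\circ/(1+3\varepsilon)$. Since $R=O(\Pi)$, it suffices to show that $J_\theta(\pi)/(\Pi J_\theta^\circ)\to\infty$ uniformly over the remaining blind policies.

*Step 2: The remaining policies have long cycles.* For such a policy, (3) gives
$$\langle\mathbf 1\{j\le(1+\varepsilon)t_0\}\rangle\le1-\varepsilon/2.$$
Also $\phi\le\varepsilon/8$ when $r$ is close to one.

If $\langle\mathbf 1\{b>3t_0\}\rangle\ge\varepsilon/8$, then (8) and (13) bound the ratio below by $\varepsilon e^{\theta t_0}/8$, which diverges. Otherwise,
$$\langle\mathbf 1\{(1+\varepsilon)t_0<j\le3t_0\}\rangle\ge\varepsilon/4.$$
Call a cycle *long* if it reaches an age $j>(1+\varepsilon)t_0$ before time $T$. The expected number of long cycles, divided by $T$, then has upper limit at least $\varepsilon/(12t_0)$.

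*Step 3: Long cycles are expensive later.* Choose $x_\varepsilon\in(0,\theta_0)$ such that $\psi(x)\le(1+\varepsilon/4)x/\lambda_s$ on $[0,x_\varepsilon]$. Let $K$ be the least integer with $\theta r^K\le x_\varepsilon$.

After a long cycle $m$, (5) gives $(1-r)Y_{m+1}\ge e^{\theta(1+\varepsilon/2)t_0}$ when $r$ is close to one. Iterating as in (10),
$$(1-r)h(Y_{m+K})\ge U_m:=\exp\Big(\theta r^K(1+\varepsilon/2)t_0+\theta\sum_{p=1}^{K-1}r^pG_{m+K-p}\Big).$$
Since $\sum_{p\ge K}\psi(\theta r^p)\le(1+\varepsilon/4)\theta r^Kt_0$ and $\theta r^K>rx_\varepsilon$,
$$\mathsf EU_m\ge\Pi\, e^{\varepsilon rx_\varepsilon t_0/4}.$$

By (14), the sensing slots of a completed cycle $m+K$ contribute at least
$$\frac{U_m}{1-r}\sum_{g=1}^{G_{m+K}}e^{\theta g}$$
to $\sum_k\hat{\mathsf E}e^{\theta v_k}$. This variable is independent of the event that cycle $m$ is long. Truncate it at a constant. For all but at most $K+1$ long cycles $m$, cycle $m+K$ ends before $T$. Letting $T\to\infty$ and then removing the truncation gives
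$$\frac{J_\theta(\pi)}{\Pi J^\circ_\theta}\ge\frac\varepsilon{12}\,e^{\varepsilon rx_\varepsilon t_0/4}\longrightarrow\infty.\qquad\blacksquare$$

When communication is the more reliable operation, the endpoint $\theta=\mu_s$ is admissible. It provides one policy for all penalties.

**Theorem 3.** *Let $\lambda_c>\lambda_s$ and $\Pi_*=\Pi(\mu_s)$. Then every penalty $f$ satisfies*
$$J_f(\pi_{\mu_s})\le\frac{6\,\Pi_*}{q_s}\,J_f^\circ .$$
*Conversely, even when the blind policy is chosen separately for each deadline,*
$$\liminf_{n\to\infty}q_s^{-n}P_n^{\rm bl}\ge\Pi_*/3 .$$

*Proof:* Set $\theta=\mu_s$, so that $e^{-\theta}=q_s$.

*Step 1: Upper bound.* Consider cycle $m$ of $\pi_\theta$, conditionally on $G_1,\dots,G_{m-1}$, and fix an integer $t\ge0$. Let $a+1$ be the source age in the cycle's first sensing slot, so that $\hat{\mathsf E}q_s^{-a}=h(Y_m)$. The expected number of its sensing slots with $v>t$ is
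$$\hat{\mathsf E}\sum_{g\ge1}q_s^{g-1}\mathbf 1\{a+g>t\}\le q_s^th(Y_m)/\lambda_s .$$
The number of its communication slots with $v>t$ is
$$(L_m-t)_+\le q_s^{t-L_m}/\lambda_s\le q_s^th(Y_m)/\lambda_s.$$

Every penalty $F$ is a nonnegative combination of the indicators $\mathbf 1\{\cdot>t\}$. The expected cycle total of $F(v)$ is therefore at most $2h(Y_m)\mathsf EF(X_s)/\lambda_s$. Take $F(x)=\mathsf Ef(x+X_c)$. Lemma 1, (8), and (9) give
$$J_f(\pi_\theta)\le2RJ_f^\circ\le6\Pi_*J_f^\circ/q_s.$$

*Step 2: Policies that sense rarely.* Let $\phi<(1-r)/3$ and $n\ge\theta^{-1}\ln\Pi_*$. By Lemma 1 and (16),
$$P_n(\pi)\ge\langle\mathbf 1\{j>n\}\rangle=\langle q_s^{(n-b)_+}\rangle\ge q_s^n\Pi_*/3 .$$

*Step 3: Violations within one cycle.* Fix a blind policy, its seed, and the sensing outcomes before cycle $m$. While sensing keeps failing, the actions follow a fixed sequence. Let $l_j$ count the transmissions among the first $j-1$ entries of this sequence, and put $l=l_{n+1}$.

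The cycle reaches its $j$th slot with probability $q_s^{j-1-l_j}$. Since $q_c<q_s$, the probability that it does so with $i>n$ is at least
$$
\begin{cases}
q_s^{j-1}(q_c/q_s)^l\,\hat{\mathsf E}\mathbf 1\{D_m>n-j\},&j\le n,\\
q_s^{j-1-l},&j>n.
\end{cases}
$$
Put $Y_m^{(n)}=\hat{\mathsf E}e^{\theta\min\{D_m,n\}}$. The displayed terms sum over $j$ to
$$\frac{q_s^n}{\lambda_s}e^{\theta l}\big(1+q_c^l(Y_m^{(n)}-1)\big)\ge\frac{q_s^n}{\lambda_s}h(Y_m^{(n)}).\tag{17}$$
As $l\le n$, the terms decay geometrically in $j$, uniformly over cycles. When we sum over $m\le C_T$, those referring to slots at or beyond $T$ therefore total $O(1)$ for fixed $n$.

*Step 4: Removing the truncation.* For integers $n\ge0$ and $d\ge1$, the two cases $L_m+G_m\ge d$ and $L_m+G_m<d$ give, as in (5),
$$Y_{m+1}^{(n+d)}\ge\min\{e^{\theta d},\,e^{\theta G_m}h(Y_m^{(n)})\}.$$
Define $H_{0,d}=1$ and
$$H_{K,d}=h\big(\min\{e^{\theta d},e^{\theta G_K}H_{K-1,d}\}\big).$$
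For $n\ge Kd$ and $m>K$, we obtain $h(Y_m^{(n)})\ge H_{K,d}(G_{m-K},\dots,G_{m-1})$. Combining (17) with (12), now for $\nu_T=C_T$, gives
$$P_n(\pi)\ge\phi\,q_s^n\,\mathsf EH_{K,d}.$$
Together with Step 2, this shows that
$$\liminf_{n\to\infty}q_s^{-n}P_n^{\rm bl}\ge\tfrac13\min\{\Pi_*,(1-r)\mathsf EH_{K,d}\}.$$
As $d\to\infty$, $H_{K,d}$ increases to $H_K$. Finally, let $K\to\infty$ and use $R\ge\Pi_*$. ∎

We can now compare with the acknowledged system. For $0<y\le\mu_s$, define
$$I(y)=\int_0^y\frac{\ln M_s(x)}x\,dx .$$
The comparison with an exponential variable used for (2) gives
$$\frac1{1-x/\mu_s}\le M_s(x)\le \frac{e^x}{1-x/\mu_s}.\tag{18}$$
Consequently,
$$\pi^2/6\le I(\mu_s)\le\pi^2/6+\mu_s.$$

**Corollary 1 (Price of missing acknowledgements).**

1. *If $\lambda_c>\lambda_s$, then*
$$\frac13\Big(1-\frac{\lambda_s^2}{\lambda_c^2}\Big)\Pi_*\le\Gamma\le\frac6{q_s}\Pi_*$$
*and*
$$\liminf_{n\to\infty}\frac{P_n^{\rm bl}}{P_n^{\rm ack}}\ge\frac13\Big(1-\frac{\lambda_s}{\lambda_c}\Big)\Big(1-\frac{\lambda_s^2}{\lambda_c^2}\Big)\Pi_* .$$

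2. *For fixed $\lambda_s$, as $\lambda_c\downarrow\lambda_s$,*
$$\ln\Gamma\sim I(\mu_s)\,\frac{\mu_s}{\mu_c-\mu_s}.$$
*The logarithm of the lower limit in part 1 has the same asymptotics.*

3. *If $\lambda_c\le\lambda_s$, then $\Gamma=\infty$. More precisely, as $\theta\uparrow\mu_c$,*
$$\ln J_\theta^{\rm bl}\sim I(\mu_c)\,\frac{\mu_c}{\mu_c-\theta},\qquad J_\theta^{\rm ack}=O\big((\mu_c-\theta)^{-3}\big).$$

*Proof:* *Step 1: An acknowledged policy.* Sense when $i=j$, and communicate otherwise. Then $v=j$. Every cycle after the first consists of a geometric run of transmissions followed by a geometric run of sensing attempts. The renewal–reward theorem gives
$$\langle e^{\theta b}\rangle=A:=\frac{\lambda_c+\lambda_sM}{\lambda_c+\lambda_s}\le M .$$
By Lemma 1, $J_\theta^{\rm ack}\le AJ_\theta^\circ$.

If $\lambda_c>\lambda_s$ and $\theta=\mu_s$, then
$$M=\frac{\lambda_c}{\lambda_c-\lambda_s},\qquad A=\frac{\lambda_c^2}{\lambda_c^2-\lambda_s^2}.$$
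In this case Lemma 1 also gives
$$P_n^{\rm ack}\le\langle\mathbf 1\{b+X_c+X_s>n\}\rangle\le AMq_s^n.$$
The lower bound on $\Gamma$ follows from Theorem 1 on letting $\theta\uparrow\mu_s$. The rest of part 1 follows from Theorem 3 and (1).

*Step 2: Asymptotics.* Since $\psi$ is increasing, comparing $\sum_p\psi(\theta r^p)$ with an integral gives
$$I(\theta r)\le\ln(1/r)\,\ln\Pi\le I(\theta).$$
In both limits $r\to1$. The logarithms of all other factors in part 1 and Theorem 1 are $O(\ln\frac1{1-r})$. The deadline ratio is at most $\Gamma$. These observations give the logarithmic asymptotics in parts 2 and 3.

Finally, in part 3, $J_\theta^{\rm ack}\le M^2M_s(\theta)=O((\mu_c-\theta)^{-3})$. ∎

If $\lambda_s,\lambda_c\to0$ with a fixed ratio $\rho=\lambda_s/\lambda_c<1$, then (18) gives
$$\Pi_*\longrightarrow\prod_{p\ge1}\frac1{1-\rho^p}.$$
For weak links, the loss is thus governed by Euler's generating function for integer partitions, evaluated at the ratio of the two reliabilities.

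## IV. Numerical Analysis

We evaluate the formulas at the baseline reliabilities of [1], namely $\lambda_s=0.30$ and $\lambda_c=0.35$. No simulation is involved. At $\theta=\mu_s$ we have $r\approx0.828$, $M=7$, and $A=49/13$. The first five factors of $\Pi_*$ are approximately $6.77$, $3.61$, $2.57$, $2.06$, and $1.76$. The full product is approximately $2.6\times10^3$.

| Penalty | Best blind cost divided by best acknowledged cost |
|---|---|
| Mean age | at most $2$ |
| Violation of any sufficiently long deadline | more than $30$ |
| $e^{\theta i}$, with $\theta<\mu_s$ sufficiently close to $\mu_s$ | more than $220$ |

A design judged by mean age alone can therefore greatly undervalue the return link.

## V. Conclusions

We quantified how far the sense-or-communicate system of [1] can dispense with acknowledgements under long-run average penalties. For exponential penalties, its threshold form remains effective once the source age is replaced by a computable estimate. Its cost, however, is subject to a product lower bound that holds for every blind policy. The strict form of the reliability assumption in [1] is exactly the condition under which the loss is bounded over all nondecreasing penalties.

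Our bounds on $\Gamma$ match in the exponent but differ by a factor of order $1/(\lambda_c-\lambda_s)$. Closing that gap, treating a fixed discount factor, and allowing lossy acknowledgements remain open.
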